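# A short proof that noise exponentially suppresses the Fisher information of quantum neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Quantum Fisher Information Matrix (QFIM) measures how strongly the output of a Quantum Neural Network (QNN) responds to its parameters. García-Martín, Larocca and Cerezo state that if $M$ gates are interleaved with local depolarizing noise of probability $p$ and arbitrary Pauli noise, then the entries and eigenvalues of the QFIM are $\mathcal O(e^{-2p(M+1)})$. Here we prove this theorem in half a page, with explicit constants and without entropy inequalities. The proof applies one Hilbert–Schmidt estimate to the state and to its derivative, and it avoids an unjustified step in the original argument. We then show, by a separate self-contained argument, that the prefactor can be taken linear in the number of qubits. Both the decay rate and this linear dependence are optimal.

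## I. Introduction

A QNN is called overparametrized when additional parameters no longer increase the rank of its QFIM [1]. On noisy hardware the rank is only part of the picture, since a direction in state space is of little use if the state barely moves along it. García-Martín, Larocca and Cerezo [2] made this point quantitative. Their main result, Theorem 4 of Ref. [2], says that local depolarizing noise combined with unital Pauli noise suppresses the whole QFIM as $\mathcal O(e^{-2p(M+1)})$.

The argument in Ref. [2] passes from the QFIM to the Bures distance, then to the trace distance, and then to the relative entropy. There it invokes an entropy contraction theorem for tensor powers of the depolarizing channel. The outcome is a bound on the distance between the outputs at $\boldsymbol\theta$ and $\boldsymbol\theta+\boldsymbol\delta$ that does not depend on $\boldsymbol\delta$. This bound is finally transferred to the quadratic term of the Taylor expansion. That last step needs a further argument, because a small function can have a large second derivative.

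In this work we estimate the derivative directly. Each noise layer shrinks traceless operators by a factor $1-p$ in Hilbert–Schmidt norm. Applied to the derivative of the state, this makes the numerators of the QFIM small. Applied to the state itself, it keeps the denominators away from zero. The complete proof is Appendix A.

Both ingredients have precedents. Wang *et al.* [3] bound the gradients of noisy cost functions by cutting the circuit at the differentiated gate and using the contraction of the noise. Tsubouchi, Sagawa and Yoshioka [4] combine the contraction of the generalized Bloch vector with a lower bound on the noisy state in order to bound a QFIM, whose parameters are the Bloch coordinates of the ideal state. Our proof joins these two ideas in the setting of gate parameters.

The theorem of Ref. [2] leaves its prefactor unspecified, and our short proof gives one that is exponential in the number of qubits $n$. The appendix of Ref. [2], however, points to a prefactor linear in $n$. We prove this refinement too, including the entropy contraction that it requires. That proof is longer, and the short proof does not depend on it.

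## II. Framework

### A. Quantum neural networks

We consider $n$ qubits and write $d=2^n$. A QNN consists of $M$ unitary channels

$$
\mathcal C^m_{\theta_m}(A)=e^{-i\theta_mH_m}A\,e^{i\theta_mH_m},\qquad m=1,\dots,M .
$$

The generators $H_m$ are arbitrary Hermitian operators, and $h>0$ denotes an upper bound on their operator norms. We write $\partial_j=\partial/\partial\theta_j$ and $\|A\|_2=\sqrt{\operatorname{Tr}[A^\dagger A]}$.

### B. Quantum noise preliminaries

A unital Pauli channel conjugates its input by a random Pauli string. It therefore fixes $\mathbb 1$ and multiplies every other Pauli string by a number in $[-1,1]$. The single-qubit depolarizing channel $\mathcal D$ with probability $0<p\le1$ is the Pauli channel that multiplies $X$, $Y$ and $Z$ by $1-p$.

As in Ref. [2], the noisy QNN maps an input state $\rho$ to

$$
\widetilde\rho_{\boldsymbol\theta}=\mathcal N_{M+1}\circ\mathcal C^M_{\theta_M}\circ\mathcal N_M\circ\cdots\circ\mathcal C^1_{\theta_1}\circ\mathcal N_1(\rho),
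\qquad
\mathcal N_m=\mathcal D^{\otimes n}\circ\mathcal N^P_m, \tag{1}
$$

where the $\mathcal N_m^P$ are arbitrary unital Pauli channels. This model contains the two extensions considered in Ref. [2]. The order of the factors in $\mathcal N_m$ is immaterial, since Pauli channels commute. Qubit- and layer-dependent probabilities of at least $p$ are also allowed, since the excess depolarization can be absorbed into $\mathcal N_m^P$.

Throughout, we abbreviate

$$
q=1-p,\qquad \varepsilon=q^{M+1}.
$$

### C. Mixed-state quantum Fisher information matrix

Given the spectral decomposition $\widetilde\rho_{\boldsymbol\theta}=\sum_\mu r_\mu|r_\mu\rangle\langle r_\mu|$, the QFIM has entries

$$
F_{ij}=\sum_{r_\mu+r_\nu>0}\frac{2\operatorname{Re}\big[\langle r_\mu|\partial_i\widetilde\rho_{\boldsymbol\theta}|r_\nu\rangle\langle r_\nu|\partial_j\widetilde\rho_{\boldsymbol\theta}|r_\mu\rangle\big]}{r_\mu+r_\nu}. \tag{2}
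$$

We use two textbook properties. The matrix $F$ is positive semidefinite, being a Gram matrix. Moreover, $F$ does not increase when a parameter-independent channel is applied to the state [5].

## III. Results

### A. Single-qubit toy model

A solvable example shows what form a general bound can take. Let $n=1$, $\rho=|+\rangle\langle+|$ and $H_m=hZ$ for all $m$, with depolarizing noise only. The output Bloch vector lies in the equatorial plane, with length $\varepsilon$ and azimuth $2h\sum_m\theta_m$. Equation (2) gives

$$
F_{ij}=4h^2(1-p)^{2(M+1)}\quad\text{for all }i,j,
\qquad
\lambda_{\max}(F)=4h^2M(1-p)^{2(M+1)}. \tag{3}
$$

Hence the rate $(1-p)^{2(M+1)}$ cannot be improved, and every valid prefactor must scale as $h^2$. The eigenvalues also carry an extra factor $M$. For $M=\lceil p^{-2}\rceil$ and $p\to0$, the ratio $\lambda_{\max}/e^{-2p(M+1)}$ is asymptotic to $4h^2/(ep^2)$. The constant in an $\mathcal O(e^{-2p(M+1)})$ bound on the eigenvalues must therefore grow as $p^{-2}$.

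### B. Local depolarizing plus unital Pauli channels

We can now state Theorem 4 of Ref. [2] with explicit constants.

**Theorem 1.** *Consider the noisy QNN of Eq. (1), with any input state, any parameter values, any $M\ge1$ and any $0<p\le1$. Let $C=16d^2h^2$. Then the entries $F_{ij}$ and the eigenvalues $\lambda$ of the QFIM satisfy*

$$
|F_{ij}|\le C(1-p)^{2(M+1)}\le C\,e^{-2p(M+1)}, \tag{4}
$$

$$
0\le\lambda\le CM(1-p)^{2(M+1)}\le\frac{C}{ep^2}\,e^{-2p(M+1)}. \tag{5}
$$

The proof is in Appendix A. By Eq. (3), the dependence on $M$, $p$ and $h$ is the best possible.

The proof uses only that each noise channel is unital and shrinks traceless operators by a factor $1-p$ in Hilbert–Schmidt norm. It thus applies to global depolarizing noise as well. At fixed $n$, this doubles the exponent in Theorem 3 of Ref. [2].

### C. Dependence on the number of qubits

For a state $\sigma$ on $k$ qubits, let

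$$
J(\sigma)=k\ln2+\operatorname{Tr}[\sigma\ln\sigma]
$$

be its relative entropy to the maximally mixed state. The prefactor displayed in the appendix of Ref. [2] is proportional to $J(\rho)\le n\ln 2$. Such a bound does hold once the necessary factor $h^2$ is included.

**Theorem 2.** *Equations (4) and (5) also hold with $C=32h^2J(\rho)$.*

The proof is in Appendices B–D. Its main step bounds the Fisher information by the values of $J$ at four shifted states, which replaces the Taylor expansion of Ref. [2].

The factor $n$ cannot be removed. Take $\rho=|0\rangle\langle0|^{\otimes n}$, $H_1=hX^{\otimes n}$ and $\theta_2=\dots=\theta_M=0$, with depolarizing noise only. The observable $O=\sum_kZ_k$ has $\langle O\rangle=n\varepsilon\cos(2h\theta_1)$ and $\langle O^2\rangle=n+n(n-1)\varepsilon^2$. At $2h\theta_1=\pi/2$, the quantum Cramér–Rao inequality [6] gives

$$
F_{11}\ge\frac{(\partial_1\langle O\rangle)^2}{\operatorname{Var}(O)}=\frac{4h^2n\varepsilon^2}{1+(n-1)\varepsilon^2}.
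$$

This is at least $2h^2n\varepsilon^2$ whenever $n\varepsilon^2\le1$.

## IV. Implications to capacity measures

Reference [2] proposes to measure the capacity of a noisy QNN by counting the eigenvalues of the QFIM above a threshold $\eta>0$. Since $32\ln2/e<9$, Theorem 2 shows that this count is zero as soon as

$$
M+1\ge\frac1{2p}\ln\frac{9h^2n}{p^2\eta}.
$$

For fixed $p$, and for $h$ and $1/\eta$ polynomial in $n$, the thresholded capacity therefore vanishes after $\mathcal O(\log n)$ layers, whatever the rank of the QFIM.

## V. Conclusions

The exponential suppression of the QFIM follows from the contraction of traceless operators in Hilbert–Schmidt norm. This elementary fact already gives the optimal dependence on the depth, the noise probability and the size of the generators. We used entropy only to optimize the dependence on the number of qubits. Both arguments rely on the gates and the noise sharing the fixed point $\mathbb 1/d$, so non-unital noise calls for different methods.

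## Appendix A: Proof of Theorem 1

The Pauli strings form an orthogonal basis, and $\mathcal N_m$ multiplies each non-identity string by a number of modulus at most $q$. Hence

$$
\|\mathcal N_m(A)\|_2\le q\|A\|_2\qquad\text{whenever }\operatorname{Tr}A=0. \tag{A1}
$$

The gates preserve $\|\cdot\|_2$, and every channel in the circuit preserves the trace and the identity.

Write $\widetilde\rho_{\boldsymbol\theta}=\Lambda(\sigma)$, where $\sigma$ is the state just after the $j$-th gate and $\Lambda$ is the rest of the circuit. Then

$$
\partial_j\widetilde\rho_{\boldsymbol\theta}=\Lambda\big(-i[H_j,\sigma]\big)=\Lambda\big(-i[H_j,\sigma-\mathbb 1/d]\big). \tag{A2}
$$

There are $j$ noise channels before the cut and $M+1-j$ after it. Commutators are traceless, $\|[H_j,A]\|_2\le2h\|A\|_2$, and $\|\rho-\mathbb 1/d\|_2\le1$. Equation (A1) therefore gives

$$
\|\widetilde\rho_{\boldsymbol\theta}-\mathbb 1/d\|_2\le\varepsilon,
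\qquad
\|\partial_j\widetilde\rho_{\boldsymbol\theta}\|_2\le q^{M+1-j}\cdot2h\cdot q^{j}=2h\varepsilon .
$$

If $\varepsilon\le1/(2d)$, the first bound shows that every $r_\mu$ is at least $1/(2d)$. By Eq. (2) and the second bound,

$$
F_{jj}\le2d\,\|\partial_j\widetilde\rho_{\boldsymbol\theta}\|_2^2\le8dh^2\varepsilon^2\le C\varepsilon^2 .
$$

If $\varepsilon>1/(2d)$, we discard $\Lambda$ by monotonicity of the QFIM. With $\sigma=\sum_\mu s_\mu|s_\mu\rangle\langle s_\mu|$,

$$
F_{jj}\le\sum_{s_\mu+s_\nu>0}\frac{2(s_\mu-s_\nu)^2}{s_\mu+s_\nu}\,|\langle s_\mu|H_j|s_\nu\rangle|^2\le4\operatorname{Tr}[\sigma H_j^2]\le4h^2\le C\varepsilon^2 .
$$

Since $F\ge0$, it follows that $|F_{ij}|\le\sqrt{F_{ii}F_{jj}}\le C\varepsilon^2$ and $0\le\lambda\le\operatorname{Tr}F\le CM\varepsilon^2$. The exponential forms in Eqs. (4) and (5) follow from $(1-p)^2\le e^{-2p-p^2}$ and $Me^{-p^2M}\le1/(ep^2)$. ∎

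## Appendix B: Proof of Theorem 2

We use two lemmas, proven in Appendices C and D.

**Lemma 1.** *Let $\sigma$ be a state and $\Lambda$ a channel on $n$ qubits, and let $R$ be Hermitian with $R^2=\mathbb 1$. Put $\omega_t=\Lambda(e^{-itR}\sigma e^{itR})$, and suppose that $\omega_0$ has full rank. Then the quantum Fisher information $f$ of $\omega_t$ at $t=0$ satisfies*

$$
f\le8\sum_{k=0}^3J(\omega_{k\pi/4}).
$$

**Lemma 2.** *Every $n$-qubit state $\sigma$ satisfies $J(\mathcal D^{\otimes n}(\sigma))\le q^2J(\sigma)$.*

Take $\sigma$ and $\Lambda$ as in Eq. (A2). The output has full rank, because the last noise layer gives $\Lambda(\sigma)\ge p^n\mathbb 1/d$.

With $\sigma$ and $\Lambda$ held fixed, Eqs. (2) and (A2) express $F_{jj}$ as $Q(H_j)$, where $Q$ is a nonnegative, and hence convex, quadratic form on Hermitian operators. The vector of eigenvalues of $H_j/h$ lies in the cube $[-1,1]^d$. Thus $H_j/h$ is a convex combination of Hermitian operators $R$ with $R^2=\mathbb 1$, and $F_{jj}\le h^2Q(R)$ for one of them.

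Now $Q(R)$ is the quantity $f$ of Lemma 1. Each $\omega_t$ is obtained from $\rho$ by unitaries, Pauli channels and $M+1$ applications of $\mathcal D^{\otimes n}$. The first two kinds of map do not increase $J$, which is convex and unitarily invariant. Lemma 2 then gives $J(\omega_t)\le\varepsilon^2J(\rho)$, and Lemma 1 gives

$$
F_{jj}\le32h^2J(\rho)\,\varepsilon^2 .
$$

The last paragraph of Appendix A completes the proof. ∎

## Appendix C: Proof of Lemma 1

We use the optimal measurement of Braunstein and Caves [6], together with the sinusoidal dependence on $t$ that underlies the parameter-shift rule [7].

Let $L$ be the Hermitian solution of $\dot\omega_0=(L\omega_0+\omega_0L)/2$, so that Eq. (2) reads $f=\operatorname{Tr}[\omega_0L^2]$. Let $\{|x\rangle\}$ be an orthonormal eigenbasis of $L$, with eigenvalues $\ell_x$, and set $P_x(t)=\langle x|\omega_t|x\rangle$. Then $\dot P_x(0)=\ell_xP_x(0)$, so

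$$
f=\sum_x\frac{\dot P_x(0)^2}{P_x(0)}.
$$

Fix $x$. Since $e^{-itR}=\mathbb 1\cos t-iR\sin t$, there are real numbers $a,u,v$ with

$$
P_x(t)=a+u\cos2t+v\sin2t .
$$

This function is nonnegative, so $r:=\sqrt{u^2+v^2}\le a$. Consequently,

$$
2r^2(a+u)-av^2=a(r^2+u^2)+2ur^2\ge a(r-|u|)^2\ge0 .
$$

As $a+u=P_x(0)>0$, and hence $a>0$, this rearranges to

$$
\frac{\dot P_x(0)^2}{P_x(0)}=\frac{4v^2}{a+u}\le8\,\frac{u^2+v^2}{a}. \tag{C1}
$$

The function $\phi(y)=y\ln(dy)-y+1/d$ is nonnegative and has $\phi''(y)=1/y$. Thus $w\mapsto\phi(a+w)+\phi(a-w)$ is even and nonnegative, with second derivative at least $2/a$. It is therefore at least $w^2/a$ for $|w|\le a$.

Apply this with $w=u$ and $w=v$. The numbers $a\pm u$ and $a\pm v$ are exactly the four values $P_x(k\pi/4)$. Summing Eq. (C1) over $x$ and using Jensen's inequality, we obtain

$$
f\le8\sum_{k=0}^3\sum_x\phi\big(\langle x|\omega_{k\pi/4}|x\rangle\big)\le8\sum_{k=0}^3\operatorname{Tr}\phi(\omega_{k\pi/4})=8\sum_{k=0}^3J(\omega_{k\pi/4}).\qquad∎
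$$

## Appendix D: Proof of Lemma 2

This inequality is known from the theory of logarithmic Sobolev inequalities [8, 9], and sharp output-entropy bounds appear in Ref. [10]. Reference [2] quotes it from Theorem 6.1 of Ref. [11]. That theorem gives the factor $q$, and Ref. [11] credits the qubit factor $q^2$ to earlier work.

We give a direct proof. It uses King's decomposition of the depolarizing channel into phase-damping channels [12, Lemma 4], and the log-determinant representation of entropy differences employed by Virosztek [13]. We take for granted only the convexity of $J$ and the data-processing inequality [14], which says that $S(\alpha|\beta)=\operatorname{Tr}[\alpha(\ln\alpha-\ln\beta)]$ does not increase when the same channel acts on both states.

*Phase damping.* Let $\sigma$ be a full-rank state and $P$ a Pauli string. Write $\sigma=A+B$ with $A=(\sigma+P\sigma P)/2$, so that $PAP=A$ and $PBP=-B$. We claim that

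$$
J(A+qB)-J(A)\le q^2\big[J(\sigma)-J(A)\big]=q^2S(\sigma|A). \tag{D1}
$$

The equality holds because $\operatorname{Tr}[B\ln A]=0$, as one sees by conjugating with $P$.

For the inequality, set $K_s=(A+s)^{-1/2}B(A+s)^{-1/2}$ for $s\ge0$. Its spectrum lies in $(-1,1)$ because $A\pm B>0$, and is symmetric about zero because $PK_sP=-K_s$. For $0\le t\le1$,

$$
J(A+tB)-J(A)=\int_0^\infty\ln\frac{\det(A+s)}{\det(A+tB+s)}\,ds=-\frac12\int_0^\infty\operatorname{Tr}\ln\big(\mathbb 1-t^2K_s^2\big)\,ds .
$$

The first identity follows by summing $\int_0^T\ln(y+s)\,ds=(y+T)\ln(y+T)-y\ln y-T$ over the eigenvalues of each state. The terms containing $T$ cancel as $T\to\infty$, since both states have unit trace. The second identity uses $\det(\mathbb 1+tK_s)=\det(\mathbb 1-tK_s)$. Equation (D1) now follows from the convexity bound $-\ln(1-q^2y)\le-q^2\ln(1-y)$ for $0\le y<1$.

*Induction on $n$.* The case $n=0$ is trivial. For $n\ge1$ we may assume by continuity that $\sigma$ has full rank. Since $\mathcal D$ commutes with single-qubit unitary channels, we may also rotate the first qubit so that $\operatorname{Tr}[\sigma X_1]=\operatorname{Tr}[\sigma Y_1]=0$.

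Let $\mathcal E=\mathrm{id}\otimes\mathcal D^{\otimes(n-1)}$. For $P\in\{X_1,Y_1\}$, split $\sigma=A+B$ as above and put $\tau_P=\mathcal E(A+qB)$. The two maps $\sigma\mapsto A+qB$ act on the first qubit, where they multiply $(X,Y,Z)$ by $(1,q,q)$ and by $(q,1,q)$. Their average, followed by the phase-flip channel that multiplies $X$ and $Y$ by $2q/(1+q)\in[0,1]$, equals $\mathcal D$. Hence $\mathcal D^{\otimes n}(\sigma)$ is a mixture of the states $\tau_P$ and $Z_1\tau_PZ_1$, and it suffices to show that $J(\tau_P)\le q^2J(\sigma)$.

The channel $\mathcal E$ commutes with conjugation by $P$. Applying Eq. (D1) to $\mathcal E(\sigma)$, and then data processing, gives

$$
J(\tau_P)-J(\mathcal E(A))\le q^2S\big(\mathcal E(\sigma)\big|\mathcal E(A)\big)\le q^2S(\sigma|A)=q^2\big[J(\sigma)-J(A)\big]. \tag{D2}
$$

Because $\operatorname{Tr}[\sigma P]=0$, we have $A=\frac12\sum_\pm|\pm\rangle\langle\pm|\otimes\alpha_\pm$, where $|\pm\rangle$ are the eigenvectors of $P$ on the first qubit and $\alpha_\pm$ are states on $n-1$ qubits. The induction hypothesis yields

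$$
J(\mathcal E(A))=\frac12\sum_\pm J\big(\mathcal D^{\otimes(n-1)}(\alpha_\pm)\big)\le\frac{q^2}2\sum_\pm J(\alpha_\pm)=q^2J(A). \tag{D3}
$$

Adding Eqs. (D2) and (D3) gives $J(\tau_P)\le q^2J(\sigma)$. ∎
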